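# How Many Errors Does It Take to Learn k-term DNF?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Goldman, Hancock and Matar showed that a $k$-term DNF formula over $n$ variables can be identified with $k$ equivalence queries and $n(\log n)^{O(1)}2^{O(k)}$ membership queries. For a learner with polynomially many membership queries, this determines the number of equivalence queries when $k=O(\log n)$. We determine it up to a constant factor for larger $k$, together with the tradeoff between the two kinds of query. If $q$ membership queries are allowed, where $(2nk)^c\le q\le 2^{n/c}$ for an absolute constant $c$, and computation is unrestricted, then
$$\Theta\left(k+\frac{k\min\{k,n\}}{\log q}\right)$$
equivalence queries are necessary and sufficient. For $\log n\le k\le n$ and polynomial $q$ the answer is thus $\Theta(k^2/\log n)$, where the previous general upper bound was $O(kn/\log n)$. We also give a learner with polynomially many membership queries that makes $O(k^2\log k)$ equivalence queries and runs in time $k^{O(k)}\mathrm{poly}(n)$.

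## 1 Introduction

In Angluin's model of exact learning [Ang88], a learner identifies an unknown function by evaluating it at points of its choice (membership queries) and by proposing hypotheses, to which it receives counterexamples (equivalence queries). The counterexamples correspond to the prediction mistakes of an on-line learner [Lit88]. When experiments are cheap and mistakes are costly, one wants to know how few equivalence queries suffice for a given number of membership queries.

Bshouty, Goldman, Hancock and Matar [BGHM93] studied this question for several classes. Their main result, which builds on the algorithm of Blum and Rudich [BR92], is that $k$-term DNF formulas can be learned with $k$ equivalence queries and $n(\log n)^{O(1)}2^{O(k)}$ membership queries. This matches a lower bound of Bshouty and Cleve [BC92], but the number of membership queries is polynomial only for $k=O(\log n)$. For larger $k$, their generalized halving algorithm uses polynomially many membership queries, unrestricted computation, and $O(kn/\log(nk))$ equivalence queries.

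More recently, Alman, Nadimpalli, Patel and Servedio [ANPS25] learned $k$-term DNF formulas with time and total number of queries $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$. They find, for each term, a *stem* containing all but $2k$ of its literals. Their stems could be passed to a halving algorithm. However, their search uses $2^{\tilde O(\sqrt k)}$ membership queries, and naming the missing literals takes about $k\log n$ bits per term. A tight bound needs polynomially many membership queries and $O(k)$ bits per term.

Let $\mathcal E_U(n,k,q)$ be the least worst-case number of equivalence queries with which $k$-term DNF formulas over $n$ variables can be identified using at most $q$ membership queries. As in [BGHM93], the subscript means that computation is unrestricted. Hypotheses may be arbitrary.

**Theorem 1** *There is a constant $c$ such that whenever $(2nk)^c\le q\le 2^{n/c}$,*
$$\mathcal E_U(n,k,q)=\Theta\left(k+\frac{k\min\{k,n\}}{\log q}\right).$$
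*The upper bound is attained by a deterministic learner. The lower bound also holds for randomized learners.*

In particular, for $k\le n$, polynomially many membership queries and $O(k)$ equivalence queries suffice if and only if $k=O(\log n)$. Table 1 compares the bounds.

| Source | Membership queries | Equivalence queries | Time |
|---|---|---|---|
| [BGHM93, Theorem 3] | $\mathrm{poly}(n)2^{O(k)}$ | $k$ | $\mathrm{poly}(n)2^{O(k)}$ |
| [BGHM93, Corollary 2] | $\mathrm{poly}(n)$ | $O(kn/\log n)$ | unrestricted |
| [ANPS25] | $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$ | $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$ | $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$ |
| Theorem 1 | $\mathrm{poly}(n)$ | $\Theta(k^2/\log n)$ | unrestricted |
| Theorem 1 | $q$ | $\Theta(k+k^2/\log q)$ | unrestricted |
| Theorem 4 | $\mathrm{poly}(n)$ | $O(k^2\log k)$ | $\mathrm{poly}(n)k^{O(k)}$ |

Table 1: *Bounds for $k$-term DNF formulas when $\log n\le k\le n$.*

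The main contribution is the upper bound $O(k+k^2/\log q)$. Two of its devices come from [BR92] and [ANPS25]: reading literals off the sensitive variables of a positive example, and keeping a term false by protecting one of its variables. Its last step combines the generalized halving algorithm with weighted majority voting [LW94]. The lower bound adapts the construction for Horn sentences in [BGHM93, Theorem 16].

Section 2 fixes notation. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 gives the learner with bounded running time, and Section 6 lists open problems.

## 2 Definitions

The target $f$ is a fixed disjunction of at most $k$ terms over $n$ variables, and the learner knows $k$. A membership query at $x$ returns $f(x)$. An equivalence query on $h$ returns either "yes" or an arbitrary point at which $h$ and $f$ differ. A point $x$ is *positive* if $f(x)=1$ and *negative* otherwise. We write $\log$ for the logarithm to base 2.

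For a set $X$ of variables, $x\oplus X$ is $x$ with the variables in $X$ flipped, and $x\oplus v$ means $x\oplus\{v\}$. Let $\mathcal T(x)$ be the set of terms of $f$ that are true at $x$. The number of literals in a term $N$ is $|N|$, and the set of variables occurring in a family $\mathcal G$ of terms is $V(\mathcal G)$.

**Observation 1** *If $x$ is negative, then the sets $\mathcal T(x\oplus v)$ for different variables $v$ are disjoint.*

Indeed, a term in $\mathcal T(x\oplus v)$ has exactly one false literal at $x$, and that literal is on $v$.

## 3 An Upper Bound for k-term DNF Formulas

Fix an integer $d\ge\log(2nk)$, and put
$$t=1+\lceil k/d\rceil,\qquad p=1/t.$$
Then $p\le 1/2$ and $k\le td$. We construct a learner that makes $2^{O(d)}$ membership queries and $O(kt)$ equivalence queries.

The plan is to show that, given the answers to suitable membership queries, the terms of $f$ that are needed can be described with $O(td)$ bits each on average. A weighted vote over all descriptions then gains about $d$ bits from each counterexample. Naming a variable may take $d$ bits, so a description can afford to name only $O(t)$ variables per term.

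Let $X_1,X_2$ be independent random sets, each containing each variable independently with probability $p$. Let $\nu$ be the distribution of their symmetric difference. It is a product distribution that includes each variable with probability $2p(1-p)\ge p$. Since $1-p\ge 4^{-p}$,
$$(1-p)^k\ge 2^{-2d},\qquad\text{and}\qquad \Pr_{X\sim\nu}[X\cap P=\emptyset]\ge 2^{-4d}\ \text{ whenever } |P|\le k. \tag{1}$$

### 3.1 Processing a Positive Example

Let $\epsilon=2^{-33d}$, and identify sets of variables with their indicator vectors. A family $\mathcal X$ of such sets is a *test family* if, for every DNF formula $g$ with at most $k$ terms and every $\beta\in\{0,1\}$ with $\Pr_\nu[g(X)=\beta]\ge\epsilon$, some $X\in\mathcal X$ has $g(X)=\beta$.

There are at most $4^{nk}$ such formulas. Hence $5nk/\epsilon$ independent samples from $\nu$ form a test family except with probability at most $2\cdot4^{nk}e^{-5nk}<1/10$. Fix a test family of this size. The procedure in Figure 1 uses it, resolving all choices in a fixed order.

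> **Freeze**$(z)$, where $z$ is positive
>
> Let $Z=\{v: f(z\oplus v)=0\}$ and $F\leftarrow Z$. Start an empty list of *successors*.
>
> While there are fewer than $4k$ successors:
>
> 1. If $f(z\oplus b\oplus(X\setminus F))=1$ for some $b\in Z$ and $X\in\mathcal X$, start at $z\oplus b$ and flip the variables of $X\setminus F$ one at a time. Add to $F$ the first variable whose flip makes $f$ true.
> 2. Otherwise, if $f(z\oplus(X\setminus F))=0$ for some $X\in\mathcal X$, set $\Delta\leftarrow X\setminus F$. Delete elements from $\Delta$ one at a time, keeping $z\oplus\Delta$ negative, until none can be deleted. Append the points $z\oplus(\Delta\setminus\{v\})$, for $v\in\Delta$, to the successors. Add $\Delta$ to $F$.
> 3. Otherwise, return the *frame* $(z,Z,F)$.
>
> Return the first $4k$ successors.

Figure 1: Freezing variables around a positive example.

Every successor is positive. Call a successor $z'$ *halving* if $\mathcal T(z')\subseteq\mathcal T(z)$ and $|\mathcal T(z')|\le|\mathcal T(z)|/2$.

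**Lemma 1** *Freeze makes $2^{O(d)}$ membership queries. If it returns a frame, then $|F\setminus Z|\le5k$. If it returns successors, then at least $k$ of them are halving.*

**Proof:** Call a term *open* while all of its literals on $F\setminus Z$ are true at $z$, and *closed* afterwards. In Step 1, a term that becomes true is open, and its literal on the added variable is false at $z$. That term is therefore closed by the step. So Step 1 is executed at most $k$ times.

In Step 2 we have $|\Delta|\ge2$, because $z$ is positive and $\Delta$ is disjoint from $Z$. So Step 2 is executed at most $2k$ times, and it adds one variable to $F$ per successor. The first two assertions follow.

Suppose a successor arising from $\Delta$ satisfies a term outside $\mathcal T(z)$. That term is open before $\Delta$ is added to $F$ and closed afterwards. By Observation 1, no other successor arising from $\Delta$ satisfies it. Hence there are at most $k$ successors of this kind. Again by Observation 1, at most one successor from each $\Delta$ satisfies more than half of the terms in $\mathcal T(z)$. This leaves at least $4k-k-2k=k$ halving successors. □

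A *route* is a sequence of $\lfloor\log k\rfloor$ numbers from $\{1,\ldots,4k\}$. To follow it from a positive point $y$, call Freeze, move to the successor with the next number, and repeat. Stop when Freeze returns a frame, or when it returns successors and no number is left. The route *succeeds* if it reaches a frame through halving successors only.

After $\lfloor\log k\rfloor$ halving moves, exactly one term is true. No halving successor can then exist, so Freeze returns a frame. By Lemma 1, a random route therefore succeeds with probability at least $4^{-\log k}=k^{-2}$.

There are at most $8^{nk}$ pairs $(f,y)$. Thus, with probability greater than $9/10$, a list of $5nk^3$ random routes contains a successful route for every pair. Fix such a list. The *frames of $y$* are the frames reached from $y$ along these routes. They are computed with $2^{O(d)}$ membership queries, and any one of them can be specified with $O(d)$ bits.

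Given a frame $(z,Z,F)$, let $f^*$ be the disjunction of those terms of $f$ that contain, for every $v\in Z$, the literal on $v$ that is true at $z$. All terms in $\mathcal T(z)$ belong to $f^*$.

**Lemma 2** *Every positive $y$ has a frame $(z,Z,F)$ such that $\mathcal T(z)\subseteq\mathcal T(y)$, $|F\setminus Z|\le 5k$, and*
$$\Pr_{X\sim\nu}\bigl[f^*(z\oplus(X\setminus F))=0\bigr]<2^{-32d}. \tag{2}$$

**Proof:** Take the frame of a successful route. Only (2) remains to be shown. Write $x=z\oplus(X\setminus F)$. As functions of $X$, both $f(x)$ and $f(x\oplus b)$ are DNF formulas with at most $k$ terms.

Neither Step 1 nor Step 2 applied when the frame was returned. So the event $f(x)=0$, and each event $f(x\oplus b)=1$ with $b\in Z$, has probability less than $\epsilon$. If none of these events occurs, then $x$ satisfies a term that mentions every $b\in Z$. This term belongs to $f^*$, since $x$ and $z$ agree on $Z$. Finally, $(n+1)\epsilon\le2^{-32d}$. □

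For each $y$, fix one such frame and call it the *good frame* of $y$. The learner need not know which frame it is.

### 3.2 Formulas That Are Almost Always True

We now examine what (2) implies about the terms of $f^*$. A DNF formula whose terms can be matched to distinct variables of their own is not a tautology (see [AL86]). We need a quantitative form of this fact in which only small families of terms are assumed to have many variables. The following lemma is a version of the on-line matching argument of Feldman, Friedman and Pippenger [FFP88].

**Lemma 3** *Let $m\ge1$, and suppose that any $j\le2m$ terms of a formula mention at least $2tj$ variables. If up to $m$ distinct terms are presented one at a time, then each can be given, on arrival, $t$ of its variables so that no variable is given out twice.*

**Proof:** We give out variables singly. Let $R$ be the set given out so far, so that $|R|\le tm$. Let $\delta(N)$ be $t$ minus the number of variables given to $N$. The function
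$$s(\mathcal G)=|V(\mathcal G)\setminus R|-\sum_{N\in\mathcal G}\delta(N)$$
is submodular. We maintain the invariant that $s(\mathcal G)\ge0$ whenever $|\mathcal G|\le2m$. It holds initially.

Call $\mathcal G$ *tight* if $|\mathcal G|\le2m$ and $s(\mathcal G)=0$. The hypothesis gives $s(\mathcal G)\ge t(|\mathcal G|-m)$ for $|\mathcal G|\le 2m$, so a tight family has at most $m$ members. The union of two tight families thus has at most $2m$ members, and it is tight by submodularity and the invariant.

Suppose $N$ needs another variable. Let $\mathcal G^*$ be the union of all tight families that do not contain $N$. It is tight. Since $s(\mathcal G^*\cup\{N\})\ge0$ and $\delta(N)\ge1$, the term $N$ has a variable $v\notin R\cup V(\mathcal G^*)$. Give $v$ to $N$. This leaves $s$ unchanged on families containing $N$. On any other family $s$ drops by at most one, and it does not drop if the family was tight. □

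**Lemma 4** *Let $g$ be a DNF formula with at most $k$ terms, and let $z$ be a point. Suppose that*

1. *any $j\le48d$ terms of $g$ mention at least $2tj$ variables, and*
2. *the sum of $e^{-|N|/t}$ over the terms $N$ of $g$ that are true at $z$ is at most $4d$.*

*Then $\Pr_{X\sim\nu}[g(z\oplus X)=0]\ge2^{-28d}$.*

**Proof:** Put $z'=z\oplus X_1$. A term that is false at $z$ is true at $z'$ with probability at most $p$. A term $N$ that is true at $z$ is true at $z'$ with probability at most $e^{-|N|/t}$. The expected number of terms true at $z'$ is therefore at most $pk+4d\le 5d$. With probability at least $1/2$ there are at most $10d$ such terms. Fix an $X_1$ for which this holds.

For each term that is false at $z'$, choose a variable on which it has a false literal, and call it the term's *protector*. We reveal $X_2$ gradually. A term is *urgent* if it is true at $z'$, or if its protector has been revealed to lie in $X_2$.

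Let $m=24d$. While some urgent term is untreated and fewer than $m$ terms have been treated, *treat* one as follows. Obtain $t$ unrevealed variables of the term from Lemma 3, and reveal $X_2$ on them. The treatment *succeeds* if one of the term's literals on these variables is false at $z'\oplus X_2$. Whatever was revealed before, it succeeds with probability at least $1-(1-p)^t\ge1/2$.

Consider the modified experiment in which each treatment is sampled conditionally on its success. A variable is revealed at most once, and is then placed in $X_2$ with probability at most $2p$. So the expected number of urgent terms is at most $10d+2pk\le12d$. With probability at least $1/2$ there are at most $m$ of them, and then all are treated.

Each history of the modified experiment has at most $m$ treatments. Its probability in the original experiment is thus at least $2^{-m}$ times its probability in the modified one. So in the original experiment, all urgent terms are treated successfully with probability at least $2^{-24d-1}$.

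Given such a history, (1) shows that with probability at least $2^{-2d}$ no unrevealed protector lies in $X_2$. In that case every term is false at $z'\oplus X_2$: the urgent ones by their treatment, and the others by their protectors. The total probability is at least $2^{-26d-2}\ge2^{-28d}$. □

### 3.3 Describing the Terms

Fix a frame $(z,Z,F)$. For a set $\mathcal B$ of terms, let $P(\mathcal B)$ contain, for each term of $\mathcal B$ that is false at $z$, the first variable on which it has a false literal. For a family $\mathcal G$ of terms, put
$$R_{\mathcal B}(\mathcal G)=V(\mathcal G)\setminus(F\cup P(\mathcal B)),$$
and write $R_{\mathcal B}(N)$ when $\mathcal G=\{N\}$. The set $F\cup P(\mathcal B)$ can be computed from the frame and $\mathcal B$, so its variables do not have to be named.

A *batch over $\mathcal B$* is a nonempty family $\mathcal G$ of at most $48d$ terms of $f^*$, disjoint from $\mathcal B$, such that $|R_{\mathcal B}(\mathcal G)|<2t|\mathcal G|$.

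For a positive point $y$, take its good frame and start with $\mathcal B=\emptyset$. As long as there is a batch over $\mathcal B$, add an inclusion-minimal one to $\mathcal B$. Fix one such sequence of batches for each $y$, and call the final set $\mathcal B_y$.

**Lemma 5** *Either $\mathcal B_y$ contains a term of $\mathcal T(z)$, or*
$$\sum_{N\in\mathcal T(z)}\exp\bigl(-|R_{\mathcal B_y}(N)|/t\bigr)>4d. \tag{3}$$

**Proof:** Suppose neither holds. Let $g$ be $f^*$ with the variables in $F\cup P(\mathcal B_y)$ fixed as in $z$. This falsifies every term of $\mathcal B_y$, and each surviving term $N$ is left with the variables $R_{\mathcal B_y}(N)$.

Since there is no batch over $\mathcal B_y$, the formula $g$ satisfies the first condition of Lemma 4. Since (3) fails, it satisfies the second. Hence $g(z\oplus X)=0$ with probability at least $2^{-28d}$. Independently, $X$ misses $P(\mathcal B_y)$ with probability at least $2^{-4d}$. When both occur, $f^*(z\oplus(X\setminus F))=0$. This contradicts (2). □

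The terms in a batch are cheap to describe, because they share the cost of naming their variables. In case (3), every term true at $z$ may be expensive. There are then many such terms, however, and we shall see that a small selection of them serves all the points that the learner records.

A *record* is a sequence of points labeled by $f$, together with the frames of its positive points. An *expert* is a bit string that processes a record as follows. It keeps a set $\mathcal D$ of terms, initially empty, and predicts the label of each point by their disjunction. After a mistake on a positive point $y$, it reads some further *messages* from its string and adds the terms they describe to $\mathcal D$. A message consists of

- the index of a frame $(z,Z,F)$ of $y$;
- a subset $\mathcal O\subseteq\mathcal D$ and a list $E$ of variables, which determine the set
$$A=(F\cup P(\mathcal D)\cup V(\mathcal O)\cup E)\setminus Z;$$
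- a list of new terms, each consisting of the literals of $z$ on $Z$ and of literals on $A$, the latter specified with two bits per variable of $A$;
- one bit saying whether another message follows.

Lists are delimited with one extra bit per entry and one final bit. An expert whose string is malformed or exhausted stops changing $\mathcal D$. Note that an expert's prediction depends only on the earlier part of the record. If $|\mathcal D|\le k$, then a message describing $j$ terms has length
$$O\bigl(d+k+d|E|+j(1+|A|)\bigr). \tag{4}$$

**Lemma 6** *There is a length $L=O(ktd)$ such that, for every target and every record of at most $2^{4d}$ points, some expert of length $L$ makes at most $k$ mistakes.*

**Proof:** Give each term $N$ of $f$ an independent budget $\lambda_N$ with $\Pr[\lambda_N\ge a]=e^{-a}$ for $a\ge 0$. Let $y$ be a positive point of the record for which (3) holds. The probability that no $N\in\mathcal T(z)$ satisfies
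$$|R_{\mathcal B_y}(N)|\le\lambda_Nt \tag{5}$$
is
$$\prod_{N\in\mathcal T(z)}\bigl(1-e^{-|R_{\mathcal B_y}(N)|/t}\bigr)<e^{-4d}.$$
Now $2^{4d}e^{-4d}<1/2$, and $\sum_N\lambda_N\le2k$ with probability at least $1/2$. So we can fix budgets with sum at most $2k$ such that every such $y$ has a term satisfying (5).

We build an expert for which $\mathcal D$ always consists of terms of $f$. It never errs on a negative point. When it errs on a positive point $y$, its messages use the good frame of $y$ and go through the batches that make up $\mathcal B_y$, in order.

Let $\mathcal G$ be the next batch and $\mathcal B$ the union of the earlier ones. Inductively $\mathcal B\subseteq\mathcal D$, so $P(\mathcal B)\subseteq P(\mathcal D)$. Put $\mathcal O=\mathcal G\cap\mathcal D$ and $j=|\mathcal G\setminus\mathcal D|$. If $j=0$, no message is needed. Otherwise $\mathcal O$ is a proper subset of the minimal batch $\mathcal G$, and so $|R_{\mathcal B}(\mathcal O)|\ge2t|\mathcal O|$. Therefore
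$$E=R_{\mathcal B}(\mathcal G)\setminus R_{\mathcal B}(\mathcal O)$$
has fewer than $2tj$ elements. For this choice of $\mathcal O$ and $E$,
$$V(\mathcal G)\setminus Z\ \subseteq\ A\ \subseteq\ (F\setminus Z)\cup P(\mathcal D)\cup R_{\mathcal B}(\mathcal G).$$
Since the $j$ new terms belong to $f^*$, the first inclusion shows that one message can describe them. The second gives $|A|\le6k+96td$. By (4), the message has $O(jtd)$ bits.

Now $\mathcal B_y\subseteq\mathcal D$. If $\mathcal D$ still contains no term true at $y$, then (3) holds, by Lemma 5 and the inclusion $\mathcal T(z)\subseteq\mathcal T(y)$. In that case a last message describes a term $N\in\mathcal T(z)$ satisfying (5), using $\mathcal O=\emptyset$ and $E=R_{\mathcal B_y}(N)$. It has $O((1+\lambda_N)td)$ bits.

Each mistake adds a new term of $f$ to $\mathcal D$, so there are at most $k$ mistakes. Each term is described at most once, so the total length is $O(\sum_N(1+\lambda_N)td)=O(ktd)$. Pad the string to the common length $L$. □

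### 3.4 Counting the Equivalence Queries

The learner is shown in Figure 2. The membership queries made while computing frames are not entered in the record.

> **Learn-DNF**$(n,k,d)$
>
> Let $\alpha=2^{-d}$. Give weight 1 to each of the $2^L$ experts. Repeat:
>
> 1. If there is a point $x$ at which each label is predicted by at least an $\alpha$ fraction of the weight, make a membership query at $x$.
> 2. Otherwise, make an equivalence query on the weighted majority of the experts. Halt if the answer is "yes". If not, let $x$ be the counterexample.
> 3. Append $x$ to the record, and compute its frames if it is positive.
> 4. Multiply by $\alpha$ the weight of each expert that erred on $x$, and let the experts update their terms.

Figure 2: The learning algorithm.

**Theorem 2** *There is a constant $c$ such that $\mathcal E_U(n,k,q)=O(k+k^2/\log q)$ whenever $q\ge(2nk)^c$.*

**Proof:** A round that uses Step 1 multiplies the total weight by at most $1-\alpha(1-\alpha)\le2^{-\alpha/2}$. In a round that uses Step 2, all but an $\alpha$ fraction of the weight errs, so the total is multiplied by at most $2\alpha$.

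Consider a moment after $a$ rounds of the first kind and $b$ of the second, where $a+b\le2^{4d}$. By Lemma 6, some expert has weight at least $\alpha^k$. Taking logarithms,
$$2^{-d-1}a+(d-1)b\le L+kd=O(ktd). \tag{6}$$
Since $ktd\le k(k+2d)=O(2^{2d})$, this gives $a+b=O(2^{3d})$. Hence, if $d$ exceeds an absolute constant, the record never reaches length $2^{4d}$, and the learner halts.

By (6), it makes $O(kt)=O(k+k^2/d)$ equivalence queries. Each round uses $2^{O(d)}$ membership queries, so their total is at most $2^{Cd}$ for an absolute constant $C$. Take $d=\lfloor(\log q)/C\rfloor$. This meets the requirements on $d$ when $c$ is large enough. □

## 4 Lower Bound on the Number of Equivalence Queries

The block construction below is the DNF form of the Horn sentences in [BGHM93, Section 8.1]. We confine it to at most $\min\{k,n\}$ variables and choose its hidden parts at random.

**Theorem 3** *Let $q\ge2nk$ and $s=\lceil2\log q\rceil+3\le n$. A learner that identifies $k$-term DNF formulas with probability at least $2/3$, using at most $q$ membership queries, needs $\Omega(k+k\min\{k,n\}/\log q)$ equivalence queries.*

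**Proof:** We construct a random chain $f_0\le f_1\le\cdots\le f_r=f$ from $r\le q/2$ independent *pieces*. The function $f_i$ will depend only on the first $i$ pieces, and the chain will have two properties.

(a) Given the first $i$ pieces, any fixed $x$ has $f(x)\ne f_i(x)$ with probability at most $r2^{-s}$.

(b) Except with probability at most $r^22^{-s}$, the functions $f_i$ are all different.

*The target class.* Let $b=\lfloor\min\{k,n\}/(4s)\rfloor$. If $b=0$, let $r=k$, let the pieces be uniformly random points, and let $f_i$ accept just the first $i$ of them. Both properties hold because $n\ge s$.

If $b\ge1$, take $b$ disjoint blocks, each consisting of $s$ pairs of variables $(u_j,v_j)$ indexed modulo $s$. For each block and each $j$, the target has the terms $u_jv_j\bar u_{j+1}$ and $u_jv_j\bar v_{j+1}$. There are $2sb\le k/2$ of these *fixed* terms. When they are all false, each block either is all ones or has no pair equal to $(1,1)$.

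The target also has $\lfloor k/2\rfloor$ *hidden* terms. Each is the conjunction of one piece per block, where a piece is the conjunction of one uniformly chosen variable from each pair of that block. Order the $r=b\lfloor k/2\rfloor$ pieces. Obtain $f_i$ by replacing each piece after the $i$th with the conjunction of all variables in its block.

If $f(x)\ne f_i(x)$, then the fixed terms are false at $x$, and a piece after the $i$th is satisfied by a block that is not all ones. Such a block satisfies at most one of its $2^s$ possible pieces. This proves (a).

For (b), the pieces are distinct except with probability at most $r^22^{-s}$. Suppose they are. Consider the point that is one exactly on piece $i+1$ within its block, and is all ones elsewhere. It satisfies $f_{i+1}$ but not $f_i$.

In both cases $r=\Omega(k+k\min\{k,n\}/\log q)$.

*The adversary.* Regard the learner's output as one more equivalence query, and consider the following simulation. After $i<r$ equivalence queries, answer membership queries according to $f_i$. If the next hypothesis differs from $f_i$, return the first point of disagreement. Otherwise return the first point at which $f_{i+1}$ and $f_i$ differ. Such a point is a true counterexample, since $f_{i+1}\le f$.

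Every other answer concerns a point determined by the learner's coins and the first $i$ pieces, and is valid if $f$ and $f_i$ agree there. By (a) and (b), the simulation fails with probability at most $((q+r)r+r^2)2^{-s}<1/4$. A truthful oracle can follow the simulation for as long as it is valid. Against this oracle, a learner with fewer than $r$ equivalence queries is correct with probability less than $1/4$. □

**Proof of Theorem 1:** For large $c$, the hypotheses of Theorem 3 hold, and it gives the lower bound. For $k\le n$, the upper bound is Theorem 2.

For $k>n$ we use [BGHM93, Theorem 1]. It states that any class $\mathcal C$ can be identified with $q\ge2\ln|\mathcal C|$ membership queries and at most $\log|\mathcal C|/(\log q-\log\ln|\mathcal C|)$ equivalence queries. Here $|\mathcal C|\le4^{nk}$, so this is $O(kn/\log q)$. □

## 5 Bounding the Computation Time

Most of the saving in queries is also available in time close to that of the algorithm of [BGHM93]. Their algorithm already uses polynomially many membership queries for $k\le\log n$, so we consider larger $k$.

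**Theorem 4** *For $k\ge\max\{2,\log n\}$, there is a randomized learner that identifies $k$-term DNF formulas with probability at least $2/3$, using $O(k^2\log k)$ equivalence queries, $\mathrm{poly}(n,k)$ membership queries, and time $k^{O(k)}\mathrm{poly}(n)$.*

**Proof:** Take $d=\lceil\log(2nk)\rceil$. Draw the test family and the $r=5nk^3$ routes at random. With probability at least $4/5$, both have the properties required in Section 3.1, and we assume that they do. The frames of a point can then be computed in polynomial time.

We claim that, for the good frame of $y$, some term in $\mathcal T(z)$ has at most $9k$ literals outside $Z$. Let $P$ contain a protector for each term that is false at $z$. Suppose every term in $\mathcal T(z)$ has more than $t\ln(2k)$ variables outside $F\cup P$. With probability at least $1/2$, a set $X\sim\nu$ meets each of these sets of variables. Independently, it misses $P$ with probability at least $2^{-4d}$. Then $z\oplus(X\setminus F)$ is negative, which contradicts (2). The claim follows, since $6k+t\ln(2k)\le9k$.

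The learner keeps weighted *candidate* terms and updates them in the manner of Winnow [Lit88]. Each candidate belongs to a frame, and each frame has a set $W$ of variables, initially empty. The hypothesis accepts a point if the candidates true there have total weight at least 1.

On a positive counterexample $y$, double the weights of the candidates true at $y$. Then, for each frame $(z,Z,F)$ of $y$, create a candidate of weight $1/r$ consisting of the literals of $z$ on $Z$.

On a negative counterexample $x$, do the following for each frame.

1. Start from $x$ and go once through the variables outside $W$. Change each to its value in $z$ if the point stays negative. If not, add the variable to $W$.
2. Delete each candidate $C$ of the frame that is true at $x$. If $C$ has fewer than $9k$ literals outside $Z$, divide half of its weight equally among new candidates $C\wedge\ell$, where $\ell$ ranges over the literals on $W$ that are true at $z$ and false at $x$.

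A term that prevents a change in Step 1 stays false for the rest of the pass, so $W$ grows by at most $k$. The final point is negative, agrees with $x$ on $W$, and agrees with $z$ elsewhere. Hence every term true at $z$ has a literal on $W$ that is false at $x$.

A positive counterexample adds at most 2 to the total weight, and a negative one removes at least $1/2$. So there are at most four times as many negative counterexamples as positive ones.

When the claim first supplies a term $N$, we start to track the initial candidate of the corresponding frame. It is a subterm of $N$. Whenever the tracked candidate is deleted, one of its replacements is a longer subterm of $N$, and we track that one. This happens at most $9k$ times.

During the first $m$ counterexamples we have $|W|\le km$, so each replacement divides the tracked weight by at most $2km$. No weight ever reaches 2. The weight tracked for $N$ is therefore doubled at most $1+\log r+9k\log(2km)$ times.

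Every positive counterexample either doubles a tracked weight or starts the tracking of a new term. Thus $m=O(k\log r+k^2\log(2km))$, which gives $m=O(k^2\log k)$. The number of candidates ever created is $mr(km)^{O(k)}$, and the time bound follows. The membership queries are polynomial in number for each counterexample. □

## 6 Concluding Remarks

Theorem 1 determines the number of equivalence queries needed for $k$-term DNF formulas up to a constant factor. Unlike the algorithm of [BGHM93] for $k=O(\log n)$, the learner that attains it does not run in polynomial time, and its hypotheses are weighted votes of DNF formulas. Theorem 4 bounds the time at the cost of logarithmic factors in the number of equivalence queries.

We do not know whether $O(k+k^2/\log q)$ equivalence queries can be achieved in time $2^{O(k)}\mathrm{poly}(n,q)$. It would also be interesting to find the least $\gamma$ for which $2^{\gamma k}\mathrm{poly}(n)$ membership queries allow exactly $k$ equivalence queries. The construction in Section 4 shows that $\gamma$ is positive.
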